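# Structured Matrix Learning with a Projection Oracle at the Optimal Query Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-best approximation to an unknown matrix from a finite family $\mathcal F$ can be learned from about $\sqrt{\log|\mathcal F|}$ matrix-vector products, but the known algorithms enumerate $\mathcal F$. Projected gradient descent needs only a routine that projects onto $\mathcal F$, but its analysis requires about $\log|\mathcal F|$ products. We show that there is no trade-off. For any closed family of local Gaussian width $\omega$ (at most $\sqrt{2\log|\mathcal F|}$), we give an algorithm that (a) finds a $(1+\varepsilon)$-optimal member, up to an additive error of order $2^{-T}$, with $2T+1$ projections, and (b) uses $O(\omega/\varepsilon+\log^2T)$ non-adaptive products. The term $\omega/\varepsilon$ is optimal in the worst case, and the number of projections is optimal up to a logarithm of the dimension. The main tool is a noise-injection schedule that lets an iterative method reuse a sketch that is not even injective on the family.

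## I. INTRODUCTION

### A. Motivation

Many linear operators in machine learning and scientific computing can be applied to a vector but are too expensive to write down. Examples include Hessians of neural networks and solution operators of differential equations. One then wants to learn an explicit, structured surrogate from few input-output pairs.

Let $A\in\mathbb R^{n\times n}$ be accessible through *queries* $x\mapsto Ax$ and $x\mapsto A^\top x$. Given a hypothesis class $\mathcal F\subseteq\mathbb R^{n\times n}$, we seek $\widehat B\in\mathcal F$ whose Frobenius error is close to
$$\mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|.$$
Nothing is assumed about $A$.

Until recently this problem was studied one family at a time. Amsel et al. [1] proved a general result: for every finite family, $\widetilde O(\sqrt{\log|\mathcal F|})$ queries give a constant-factor approximation, and $\Omega(\sqrt{\log|\mathcal F|})$ can be necessary. This improves quadratically on ordinary sketching. However, their algorithm prunes an explicit list of candidates, so it takes time exponential in the number of parameters.

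Some computational assumption is unavoidable, because the problem can be hard even when $A$ is known. The natural one is that the problem with $A$ known is tractable, that is, we can project onto $\mathcal F$. Does this assumption suffice to learn efficiently at the square-root rate?

### B. Contributions

We answer this question affirmatively. Our algorithm interacts with $\mathcal F$ only through a projection oracle, converges linearly, and fixes all its queries in advance. For a finite family, $T$ iterations use $O(\sqrt{\log|\mathcal F|}/\varepsilon+\log^2T)$ queries in total. The result extends to infinite families through a local Gaussian width. This is **Contribution I**.

Thus every family with a polynomial-time projection can be learned in polynomial time at the square-root rate. For example, $O(\sqrt{s\log n}/\varepsilon)$ queries suffice for matrices that are $s$-sparse, with unknown support, in any orthonormal basis of matrix space. For sums of $k$ Kronecker products, $O(\sqrt{kn}/\varepsilon)$ suffice. (Both counts omit the $\log^2T$ term.)

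**Contribution II** consists of two short lower bounds. The leading term of the query bound cannot be improved, even with adaptivity and unlimited computation. The number of projections cannot be reduced by more than a factor $O(\log n)$, even with $n/2$ queries.

### C. Techniques

The usual analysis of projected gradient descent requires the measurements to preserve all distances within $\mathcal F$. This fails at the square-root rate. Rank-one matrices have width $O(\sqrt n)$, yet for any set of fewer than $n$ queries, some nonzero $xy^\top$ gives the same answers as $0$. An iterate that depends on the queries may have an error of exactly this kind. Drawing new queries in every iteration avoids the difficulty but multiplies their number by $T$.

We combine three ideas.

First, if a residual has no dominant singular directions, a *clipped* sketch with $m$ columns estimates its inner products with the family, with failure probability $e^{-\Omega(m^2)}$.

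Second, we remove the dominant directions with a *cascade* of sketches of geometrically increasing size. Each level may miss a few directions, because the smaller levels have already made every small set of directions harmless.

Third, we add Gaussian noise to each iterate and project it again. This limits how much the iterate reveals about the sketches. Large sketches tolerate much leakage and are reused in every iteration. Small sketches tolerate little, so at level $\ell$ we cycle through $2^\ell$ copies and inject stronger noise whenever the cycle restarts. That noise inflates the error by $e^{O(\ell)}$ once in $2^\ell$ iterations. Both the cost of the copies and the average loss per iteration are then governed by convergent series.

## II. BACKGROUND AND RELATED WORK

### A. Learning matrices from products

Efficient algorithms are known for particular classes, including low-rank [2], sparse [3], [4] and hierarchical [5] matrices. Dasarathy et al. [6] recover sparse matrices with unknown support at a square-root rate, provided that the support is spread over the rows and columns.

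The closest work is [1]. It obtains the factor $3+\varepsilon$ for finite families from $\widetilde O(\sqrt{\log|\mathcal F|}/\varepsilon^2)$ adaptive queries, and it leaves open whether adaptivity is needed. An update to that paper reports the factor $1+\varepsilon$, obtained by bootstrapping from the same algorithm. Our main concern is to remove the search over $\mathcal F$.

### B. Projection oracles

Projected gradient descent over nonconvex models is analyzed in [7], [8], and for generative networks in [9], [10]. We use the oracle with additive tolerance from Hegde [10], and the standard step of comparing its output with the optimum (Lemma 1). These analyses rely on restricted isometry or restricted strong convexity. For a general finite family, a Gaussian sketch provides such a property with $O(\log|\mathcal F|)$ queries.

### C. Deflation and sketch reuse

Subtracting a low-rank approximation before applying a stochastic estimator is the idea behind Hutch++ [11]; see also [12]. Our smallest level is the generalized Nyström method [13], [14].

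Adding noise to permit reuse of data comes from adaptive data analysis [15]. Hassidim et al. [16] use differential privacy to protect the randomness of a sketch. Switching among copies of a sketch [17], including at geometrically spaced levels [18], is used in robust streaming. In those works, the cost grows polynomially with the number of adaptive steps or output changes. Here the dependence is additive and polylogarithmic, because each noise injection bounds the leakage from the entire past.

## III. MAIN ALGORITHM AND ANALYSIS

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_i$ for singular values in decreasing order, padded with zeros. We also use the norm $\|M\|_{[j]}=(\sum_{i\le j}\sigma_i(M)^2)^{1/2}$.

The matrix $\operatorname{orth}(M)$ is an orthonormal basis of the range of $M$. The map $\operatorname{clip}_\lambda$ replaces each singular value $\sigma$ by $\min(\sigma,\lambda)$. It is the projection onto an operator-norm ball, so it is 1-Lipschitz in $\|\cdot\|$.

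A *Gaussian* matrix has independent $N(0,1)$ entries. The Gaussian width of a set is $W(K)=\mathbb E\sup_{D\in K}\langle Z,D\rangle$, with $Z$ Gaussian. The letters $C,C_1,C_2$ denote absolute constants. We work in exact arithmetic and charge the usual cost for an SVD.

### A. Definitions and assumptions

Throughout, $\mathcal F$ is closed and nonempty, and $B^*\in\mathcal F$ attains $\mathrm{OPT}$.

**Definition 1 (Projection oracle).** A measurable map $P:\mathbb R^{n\times n}\to\mathcal F$ is a projection oracle with tolerance $\alpha\ge0$ if, for all $Y$,
$$\|Y-P(Y)\|^2\le\min_{B\in\mathcal F}\|Y-B\|^2+\alpha^2 .$$
We put $\eta^2=\mathrm{OPT}^2+\alpha^2$.

**Definition 2 (Local width).** The family has local width at most $\omega$ if, for all $B\in\mathcal F$ and $r>\alpha$,
$$W\big(\{B'-B: B'\in\mathcal F,\ \|B'-B\|\le r\}\big)\le\omega r .$$

We assume that such an $\omega\ge1$ is known, as well as a number $r_1>0$ with $r_1\ge\|A\|$. By (G5) below, $O(\log(1/\delta))$ further independent queries provide $r_1\in[\|A\|,4\|A\|]$ with probability $1-\delta$.

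**Remark 1 (Gaussian facts).** We use the following standard results [19]–[22]. Here $\Psi\in\mathbb R^{n\times m}$ is Gaussian and $u>0$.

- **(G1)** If a closed set has Gaussian measure at least $1/2$, then $\Psi$ is within distance $u$ of it, except with probability $e^{-u^2/2}$. A 1-Lipschitz function of $\Psi$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.
- **(G2)** $\mathbb E\|\Psi^\top M\|_{\rm op}\le\|M\|+\sqrt m\|M\|_{\rm op}$. If $Q$ has $k\le m$ orthonormal columns, then $\sigma_k(\Psi^\top Q)\ge\sqrt m-\sqrt k-u$, except with probability $e^{-u^2/2}$.
- **(G3)** For a closed set $K$ of unit vectors, $\min_{y\in K}\|\Psi^\top y\|\ge\sqrt{m-1}-W(K)-u$, except with probability $e^{-u^2/2}$.
- **(G4)** Every bounded set $K$ has subsets $K^{(i)}$ with $|K^{(i)}|\le2^{2^i}$ and $\sup_{D\in K}\sum_{i\ge0}2^{i/2}\operatorname{dist}(D,K^{(i)})\le C\,W(K)$.
- **(G5)** $\frac12\|M\|\le\|M\Psi\|/\sqrt m\le2\|M\|$, except with probability $2e^{-m/8}$.

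### B. Contribution I: Learning with a projection oracle

We use two estimators. For $\Omega$ with $k$ columns, let $\bar\Psi$ consist of the first $9k$ columns of $\Psi$, and set
$$\mathcal N(R;\Omega,\Psi)=Q(\bar\Psi^\top Q)^\dagger\bar\Psi^\top R,\qquad Q=\operatorname{orth}(R\Omega).$$
For $\Psi$ with $m$ columns, set
$$\mathcal C_\rho(R;\Psi)=\tfrac1m\,\Psi\operatorname{clip}_{8\rho\sqrt m}(\Psi^\top R).$$
If $R=A-B$ for an explicit matrix $B$, both can be computed from $A\Omega$ and $\Psi^\top A$.

Let $\varepsilon$ be the target accuracy and $\delta$ the failure probability. Let $b$ be a large absolute integer, fixed in Lemma 4. Let $\Lambda\ge1$ be the least integer such that
$$w:=b^{6\Lambda}\ge\max\{\omega,\ \log^2(9T/\delta)\}.$$
Put $\theta_\ell=b^{-\ell-8}$, and for $0\le\ell\le\Lambda$ put
$$j_\ell=wb^{-5\ell},\qquad k_\ell=\frac{j_\ell}{\theta_{\ell+1}^{2}}=wb^{18-3\ell},\qquad m_\ell=\frac{k_\ell}{\theta_{\ell+1}^{2}}=wb^{36-\ell}.$$
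Level $\ell$ has $2^\ell$ sketches $S_{\ell,i}$, $0\le i<2^\ell$. Each is a pair $(\Omega,\Psi)$ with $k_\ell$ and $m_\ell$ columns. For $t\ge1$, let $\nu(t)$ be the largest $\ell\le\Lambda$ such that $2^\ell$ divides $t$.

The last two steps use matrices $\Pi,\Omega^\circ,\Psi^\circ,\Psi'$ with $p,k,9k,k$ columns respectively, where
$$p=\lceil8\log(12T/\delta)\rceil,\qquad k=\Big\lceil C_2\Big(\frac{\omega+\sqrt{\log(6/\delta)}}{\varepsilon}+\log\frac6\delta\Big)\Big\rceil .$$
All these matrices, and the $n\times n$ matrices $Z_t$ below, are Gaussian and independent.

> **Algorithm 1: Cascade$(B',s,t)$**
>
> 1. $X\leftarrow\mathcal N(A-B';S_{\Lambda,\,t\bmod2^\Lambda})$. (This is level $\Lambda$.)
> 2. For $\ell=\Lambda-1,\dots,0$:
>    - $(\Omega,\Psi)\leftarrow S_{\ell,\,t\bmod2^\ell}$, $\ R\leftarrow A-B'-X$ (implicitly), $\ \rho\leftarrow\theta_{\ell+1}s/\sqrt{j_{\ell+1}}$.
>    - $Q\leftarrow\operatorname{orth}(R\Omega)$ if $\ell\ge1$, and $Q\leftarrow I$ if $\ell=0$.
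>    - $X\leftarrow X+QQ^\top\mathcal C_\rho(R;\Psi)$.
> 3. Return $X$.

> **Algorithm 2: Dithered projected gradient descent**
>
> 1. Query $A\Pi$, every $A\Omega$, and every $A^\top\Psi$. Set $B_1\leftarrow0$.
> 2. For $t=1,\dots,T$:
>    - $\tau_t\leftarrow r_t/j_{\nu(t)}$, $\ s_t\leftarrow b^{5\nu(t)+1}r_t$, $\ r_{t+1}\leftarrow b^{-7}s_t$.
>    - $Y_t\leftarrow B_t+\tau_tZ_t$ and $B'_t\leftarrow P(Y_t)$.
>    - $B_{t+1}\leftarrow P\big(B'_t+\text{Cascade}(B'_t,s_t,t)\big)$.
> 3. Let $B^\circ$ minimize $\|(A-B)\Pi\|$ over $B\in\{B_1,\dots,B_{T+1}\}$. Set $r\leftarrow2\|(A-B^\circ)\Pi\|/\sqrt p$.
> 4. $X\leftarrow\mathcal N(A-B^\circ;\Omega^\circ,\Psi^\circ)$ and $X'\leftarrow\mathcal C_{41r/\sqrt k}(A-B^\circ-X;\Psi')$. Return $\widehat B=P(B^\circ+X+X')$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$ and $T\ge1$. Algorithm 2 makes*
$$q=O\Big(\frac{\omega+\sqrt{\log(1/\delta)}}{\varepsilon}+\log^2\frac T\delta\Big)$$
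*non-adaptive queries, $2T+1$ oracle calls, and $O(Tn^2q)$ other operations. For every $A$ with $\|A\|\le r_1$, with probability at least $1-\delta$,*
$$\|A-\widehat B\|^2\le(1+\varepsilon)(\mathrm{OPT}^2+\alpha^2)+4^{-T}r_1^2 .$$

The proof uses five lemmas. The first shows that a projection removes any perturbation, however large, that is nearly orthogonal to the family. For $r>\alpha$ define
$$K_r=\Big\{\frac{B-B^*}{\max\{r,\ \|B-B^*\|^2/r\}}:B\in\mathcal F\Big\}.$$

**Lemma 1.** *The set $K_r$ lies in the unit ball, and $W(K_r)\le5\omega$. If $\sup_{D\in K_r}\langle N,D\rangle\le\kappa r$, then $e=\|A-P(A+N)\|$ satisfies*
$$(1-4\kappa)e^2\le(1+4\kappa)\eta^2+2\kappa r^2. \tag{1}$$
*In particular, $e\le r$ if $\kappa=1/8$ and $r\ge3\eta$.*

*Proof.* The first claim is immediate. Points with $\|B-B^*\|\le r$ contribute at most $\omega$ to the width. For $i\ge1$, points with $2^{i-1}r<\|B-B^*\|\le2^ir$, together with $B^*$, contribute at most $\omega2^i/4^{i-1}$. These suprema are nonnegative, so we may add them, which gives $5\omega$.

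Let $B=P(A+N)$. Expanding $\|A+N-B\|^2\le\|A+N-B^*\|^2+\alpha^2$ gives
$$e^2\le\eta^2+2\langle N,B-B^*\rangle\le\eta^2+2\kappa\max\{r^2,\|B-B^*\|^2\}.$$
Since $\|B-B^*\|^2\le2e^2+2\eta^2$, we get (1). For $\kappa=1/8$ it reads $e^2\le3\eta^2+r^2/2$. ∎

Next we show that allowing a range finder to miss $j$ directions multiplies its failure exponent by $j+1$. The case $j=0$ and part (b) are versions of standard bounds [2], [14].

**Lemma 2.** *Let $\|R\|\le r$. Let $\Omega,\Psi$ be independent Gaussian matrices with $k$ and at least $9k$ columns, and let $Q=\operatorname{orth}(R\Omega)$.*

*(a) For each $j\ge0$, we have $\sigma_{j+1}((I-QQ^\top)R)\le8r/\sqrt k$, except with probability $e^{-(j+1)k/32}$.*

*(b) Except with probability $3e^{-k/32}$, the matrix $R-\mathcal N(R;\Omega,\Psi)$ has operator norm at most $41r/\sqrt k$ and Frobenius norm at most $34r$.*

*Proof.* (a) Put $a=8r/\sqrt k$. We may assume $\|R\|_{\rm op}>a$, so $k>64$. The set
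$$K=\{R^\top x/\|R^\top x\|:\ \|x\|=1,\ \|R^\top x\|\ge a\}$$
has width at most $\mathbb E\|Rg\|/a\le\sqrt k/8$, where $g$ is Gaussian. By (G3) with $u=2$, the matrices $\Omega_0$ with $\min_{y\in K}\|\Omega_0^\top y\|\ge\sqrt k/2$ have measure at least $1/2$. By (G1), with the claimed probability $\Omega=\Omega_0+H$ for such an $\Omega_0$, with $\|H\|\le\sqrt{(j+1)k}/4$. Hence $\sigma_{j+1}(H)\le\sqrt k/4$.

Suppose the conclusion fails. Then there is a $(j+1)$-dimensional subspace $U$, orthogonal to the range of $Q$, on which $\|R^\top x\|\ge a\|x\|$. The space $R^\top U$ has dimension $j+1$, so it contains a unit vector $y$ with $\|H^\top y\|\le\sqrt k/4$. Since $y\in K$, we get $\|\Omega^\top y\|\ge\sqrt k/4$. But $\Omega^\top R^\top x=0$ on $U$, a contradiction.

(b) Let $R_\perp=(I-QQ^\top)R$. By (a), $\|R_\perp\|_{\rm op}\le8r/\sqrt k$, except with probability $e^{-k/32}$. Condition on such an $\Omega$. By (G1) and (G2) with $u=\sqrt k$, except with probability $2e^{-k/2}$, the least singular value of $\bar\Psi^\top Q$ is at least $\sqrt k$ and $\|\bar\Psi^\top R_\perp\|_{\rm op}\le33r$. Then
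$$R-\mathcal N(R;\Omega,\Psi)=R_\perp-Q(\bar\Psi^\top Q)^\dagger\bar\Psi^\top R_\perp .$$
The last term has rank at most $k$ and operator norm at most $33r/\sqrt k$. Both bounds follow. ∎

**Lemma 3.** *Let $j\ge0$, and let $R=R'+J$, where*
$$\|R'\|_{\rm op}\le\rho,\qquad\|R'\|\le\rho\sqrt m,\qquad\operatorname{rank}J\le j,\qquad\|J\|\le\rho\sqrt j .$$
*Let $\Psi\in\mathbb R^{n\times m}$ be Gaussian, $N=\mathcal C_\rho(R;\Psi)-R$, and $u\ge1$. Each of the following fails with probability at most $e^{-u^2/2}$.*

*(a) For a fixed $Q$ with at most $k\le m$ orthonormal columns,*
$$\|Q^\top N\|\le C_1\big(\rho\sqrt j+\rho u/\sqrt m+\|R'\|\sqrt{k/m}\big).$$

*(b) For a fixed subset $K$ of the unit ball,*
$$\sup_{D\in K}|\langle N,D\rangle|\le C_1\rho\Big(\sqrt j+\frac{W(K)+u}{\sqrt m}\Big).$$

*Proof.* We begin with a deterministic estimate. Put $\lambda=8\rho\sqrt m$, and suppose that $\Psi=\Psi_0+H$ with $\|\Psi_0^\top R'\|_{\rm op}\le\lambda$ and $\|H\|\le u$. Let $M=\operatorname{clip}_\lambda(\Psi^\top R)$ and $\Delta=M-\Psi_0^\top R'$.

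The matrix $G=\Psi_0^\top R'+\Psi^\top J$ has at most $j$ singular values above $\lambda$, so clipping changes it by a matrix of rank at most $j$. Thus $\operatorname{clip}_\lambda(G)-\Psi_0^\top R'$ has rank at most $2j$ and operator norm at most $2\lambda$. Also $\|M-\operatorname{clip}_\lambda(G)\|\le\|H^\top R'\|\le\rho u$. Therefore
$$\|\Delta\|\le\rho u+2\lambda\sqrt{2j}. \tag{2}$$
Moreover,
$$N=\Big(\frac{\Psi_0\Psi_0^\top}m-I\Big)R'+\frac{\Psi_0\Delta}m+\Big(\frac{HM}m-J\Big), \tag{3}$$
and the last bracket has norm at most $8\rho u/\sqrt m+\rho\sqrt j$. Call the first term $N_0$. For Gaussian $\Psi_0$, the condition $\|\Psi_0^\top R'\|_{\rm op}\le\lambda$ fails with probability at most $1/4$, by (G2) and Markov's inequality.

(a) For Gaussian $\Psi_0$, we have $\mathbb E\|Q^\top\Psi_0\|_{\rm op}\le2\sqrt m$. An entrywise variance computation gives $\mathbb E\|Q^\top N_0\|^2\le(k+1)\|R'\|^2/m$. Hence the closed set of $\Psi_0$ satisfying
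$$\|\Psi_0^\top R'\|_{\rm op}\le\lambda,\qquad\|Q^\top\Psi_0\|_{\rm op}\le16\sqrt m,\qquad\|Q^\top N_0\|\le4\|R'\|\sqrt{k/m}$$
has measure at least $1-\frac14-\frac18-\frac18=\frac12$. Apply (G1) to this set, and then use (2) and (3).

(b) First fix $D$ with $\|D\|=1$. For Gaussian $\Psi_0$, we have $\mathbb E\|\Psi_0^\top D\|^2=m$ and $\mathbb E\langle N_0,D\rangle^2\le2\|R'D^\top\|^2/m\le2\rho^2/m$. Hence the set of $\Psi_0$ satisfying
$$\|\Psi_0^\top R'\|_{\rm op}\le\lambda,\qquad\|\Psi_0^\top D\|\le3\sqrt m,\qquad|\langle N_0,D\rangle|\le5\rho/\sqrt m$$
has measure at least $1/2$. By (G1), (2), (3) and homogeneity, for every $D$ and $v\ge1$,
$$\Pr\big[|\langle N,D\rangle|>C\rho(\sqrt j+v/\sqrt m)\|D\|\big]\le e^{-v^2/2}. \tag{4}$$

Now let $\pi_iD$ be a nearest point to $D$ in the set $K^{(i)}$ of (G4). Let $i_0$ be the least integer with $2^{i_0}\ge jm+u^2$. Apply (4) with $v=3\cdot2^{i/2}$ to all points $\pi_{i_0}D$ when $i=i_0$, and to all differences $\pi_iD-\pi_{i-1}D$ when $i>i_0$.

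There are at most $2^{2^{i+1}}$ such matrices for each $i$, so the total failure probability is at most $\sum_{i\ge i_0}e^{-3\cdot2^i}\le e^{-u^2/2}$. In every application $\sqrt j\le v/\sqrt m$. Telescoping gives, for all $D\in K$,
$$|\langle N,D\rangle|\le\frac{6C\rho}{\sqrt m}\Big(2^{i_0/2}+\sum_{i>i_0}2^{i/2}\|\pi_iD-\pi_{i-1}D\|\Big).$$
The bracket is $O(\sqrt{jm}+u+W(K))$ by (G4). ∎

We now analyze one level of the cascade. Let $R_{\Lambda+1}=A-B'$, and let $R_\ell$ be the residual $A-B'-X$ after level $\ell$. Fix a subset $K$ of the unit ball with $W(K)\le5w$, and consider the conditions
$$\begin{aligned}
(\mathrm I_{\Lambda+1})&:\quad\|R_{\Lambda+1}\|\le s,\\
(\mathrm I_\ell)&:\quad\|R_\ell\|_{[j_\ell]}\le\theta_\ell s\ \text{ and }\ \|R_\ell\|\le(34+2\theta_\ell)s\qquad(1\le\ell\le\Lambda),\\
(\mathrm I_0)&:\quad\sup\nolimits_{D\in K}|\langle R_0,D\rangle|\le\theta_0s .
\end{aligned}$$
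Put $h_\ell=w^2b^{-9\ell}$. Note that $h_\ell\ge j_\ell^2$ and $h_\Lambda=\sqrt w$.

**Lemma 4.** *Let $b\ge281+37C_1$ and $0\le\ell\le\Lambda$. Suppose level $\ell$ is applied, with a Gaussian sketch, to a fixed matrix $R_{\ell+1}$ satisfying $(\mathrm I_{\ell+1})$. Then $(\mathrm I_\ell)$ fails with probability at most $e^{-3h_\ell}$.*

*Proof.* For $\ell=\Lambda$, Lemma 2(b) gives $\|R_\Lambda\|\le34s$ and
$$\|R_\Lambda\|_{[j_\Lambda]}\le41s\sqrt{j_\Lambda/k_\Lambda}=41\theta_{\Lambda+1}s\le\theta_\Lambda s .$$
The failure probability is at most $3e^{-k_\Lambda/32}$, and $k_\Lambda=b^{18}h_\Lambda$.

For $\ell<\Lambda$, write $R=R_{\ell+1}$, $j=j_{\ell+1}$ and $\theta=\theta_{\ell+1}$. Let $J$ be the best rank-$j$ approximation of $R$, and let $R'=R-J$. Then $\|J\|\le\theta s=\rho\sqrt j$, $\|R'\|_{\rm op}\le\rho$, and
$$\|R'\|\le\|R\|\le35s\le s/\theta\le\rho\sqrt{m_\ell}.$$
So Lemma 3 applies. We use it with $u^2=jm_\ell$.

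If $\ell=0$, then $u^2=b^{31}h_0$ and $u\ge W(K)$. Lemma 3(b) bounds the supremum in $(\mathrm I_0)$ by $3C_1\theta s\le\theta_0s$.

If $\ell\ge1$, then $R_\ell=(I-QQ^\top)R-QQ^\top N$. The top $j$ singular values of the first term are dominated by those of $R$, and Lemma 2(a) bounds the others. Thus
$$\|(I-QQ^\top)R\|_{[j_\ell]}\le\theta s+280s\sqrt{j_\ell/k_\ell}=281\theta s .$$
Conditionally on $\Omega$, Lemma 3(a) gives $\|Q^\top N\|\le37C_1\theta s$. Hence $\|R_\ell\|_{[j_\ell]}\le b\theta s=\theta_\ell s$, and $\|R_\ell\|\le\|R\|+\theta_\ell s\le(34+2\theta_\ell)s$. The failure probability is at most $2e^{-jk_\ell/32}$, and $jk_\ell=w^2b^{13-8\ell}\ge b^{13}h_\ell$. ∎

In Algorithm 2, the input to a level depends on that level's sketch through earlier iterations. The next lemma handles this dependence and is the core of the argument.

**Lemma 5.** *With probability at least $1-3Te^{-\sqrt w}\ge1-\delta/3$,*
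$$\min_{t\le T+1}\|A-B_t\|\le\max\{2^{-T}r_1,\ 3b^6\eta\}.$$

*Proof.* The radii are deterministic and satisfy $r_{t+1}=b^{5\nu(t)-6}r_t$. Since
$$\sum_{t\le T}\nu(t)\le\sum_{\ell\ge1}\lfloor T/2^\ell\rfloor\le T,$$
we have $r_{T+1}\le b^{-T}r_1$.

Let $T'\in\{0,\dots,T\}$ be maximal such that $r_{t+1}\ge3\eta$ for all $1\le t\le T'$. If $T'<T$, then $r_{T'+1}\le b^6r_{T'+2}<3b^6\eta$. It therefore suffices to show that $\mathcal G_{T'+1}$ holds with the claimed probability, where
$$\mathcal G_t=\{\|A-B_{t'}\|\le r_{t'}\text{ for all }t'\le t\}.$$
The event $\mathcal G_1$ always holds. Fix $1\le t\le T'$, and take $s=s_t$ and $K=K_{r_{t+1}}$ in the conditions $(\mathrm I_\ell)$.

*Reusing a sketch.* Let $\mathcal E_{t,\ell}$ be the event that, in iteration $t$, $(\mathrm I_{\ell+1})$ holds and $(\mathrm I_\ell)$ fails. We claim that
$$\Pr[\mathcal E_{t,\ell}\cap\mathcal G_t]\le e^{-h_\ell}. \tag{5}$$
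Write $t=t_0+i$ with $i=t\bmod2^\ell$. If $t_0=0$, then $S_{\ell,i}$ has not been used before, and (5) follows from Lemma 4.

Otherwise $\nu(t_0)\ge\ell$. Let $\mathbb P$ be the joint law of the sketches and $Y_1,\dots,Y_t$. These variables determine everything computed in the first $t$ iterations. Let $\mathbb Q$ be their law when the algorithm is changed in one place, by setting
$$Y_{t_0}=A+\tau_{t_0}Z_{t_0}.$$

Later iterates depend on the history before iteration $t_0$ only through $Y_{t_0}$. Iterations $t_0,\dots,t-1$ use the level-$\ell$ sketches with indices $0,\dots,i-1$. So in the changed algorithm, the input $R_{\ell+1}$ in iteration $t$ is a function of $Z_{t_0},\dots,Z_t$ and of sketches other than $S_{\ell,i}$. It is independent of $S_{\ell,i}$, and Lemma 4 gives $\mathbb Q(\mathcal E_{t,\ell})\le e^{-3h_\ell}$.

The two laws differ only in the conditional mean of $Y_{t_0}$. With $\mu=(B_{t_0}-A)/\tau_{t_0}$,
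$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\Big\langle\mu,\frac{Y_{t_0}-A}{\tau_{t_0}}\Big\rangle-\frac{\|\mu\|^2}2\Big).$$
Under $\mathbb Q$, given the sketches and $Y_1,\dots,Y_{t_0-1}$, this ratio has second moment $e^{\|\mu\|^2}$. On $\mathcal G_t$ we have $\|\mu\|\le j_{\nu(t_0)}\le j_\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E_{t,\ell}\cap\mathcal G_t)\le\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P}{d\mathbb Q}\,\mathbf 1_{\{\|\mu\|\le j_\ell\}}\mathbf 1_{\mathcal E_{t,\ell}}\Big]\le e^{j_\ell^2/2}e^{-3h_\ell/2}\le e^{-h_\ell}.$$
This proves (5).

*One iteration.* By (G1) and Lemma 1, $\sup_{D\in K_{s_t}}\langle Z_t,D\rangle\le6w$, except with probability $e^{-w^2/2}$. Suppose that this bound and $\mathcal G_t$ hold, and that no $\mathcal E_{t,\ell}$ occurs. Then
$$\sup_{D\in K_{s_t}}\langle Y_t-A,D\rangle\le r_t+6w\tau_t\le7b^{5\nu(t)}r_t\le s_t/8 .$$
Since $s_t\ge r_{t+1}\ge3\eta$, Lemma 1 gives $\|A-B'_t\|\le s_t$. This is $(\mathrm I_{\Lambda+1})$, so $(\mathrm I_\Lambda),\dots,(\mathrm I_0)$ follow in turn.

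The second projection is applied to $A-R_0$, and $\theta_0s_t=r_{t+1}/b\le r_{t+1}/8$. Lemma 1 now gives $\|A-B_{t+1}\|\le r_{t+1}$. Consequently,
$$\Pr[\mathcal G_t\setminus\mathcal G_{t+1}]\le e^{-w^2/2}+\sum_{\ell=0}^\Lambda e^{-h_\ell}\le3e^{-\sqrt w}.$$
Summing over $t$ completes the proof. ∎

*Proof of Theorem 1.* The cascade sketches use
$$\sum_{\ell=0}^\Lambda2^\ell(k_\ell+m_\ell)\le2wb^{36}\sum_{\ell\ge0}(2/b)^\ell=O(w)$$
queries, and $w=O(\omega+\log^2(T/\delta))$. Steps 3 and 4 use $p+11k$ more. Each iteration, and each of these two steps per matrix processed, costs $O(n^2q)$ operations.

Let $\bar r=4\max\{2^{-T}r_1,3b^6\eta\}$. The iterates are independent of $\Pi$. By Lemma 5, (G5) and a union bound, with probability at least $1-2\delta/3$,
$$\|A-B^\circ\|\le r\le4\min_t\|A-B_t\|\le\bar r .$$

Condition on such $B^\circ$ and $r$. The sketches in step 4 are independent of them. By Lemma 2(b), $R=A-B^\circ-X$ satisfies the hypotheses of Lemma 3 with $j=0$, $m=k$ and $\rho=41r/\sqrt k$. Apply Lemma 3(b) with $u^2=2\log(6/\delta)$. If $C_2$ is large enough, then except with probability $\delta/3$, the matrix $N=B^\circ+X+X'-A$ satisfies
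$$\sup_{D\in K_{\bar r}}\langle N,D\rangle\le\frac{41C_1r(5\omega+u)}k\le\kappa\bar r,\qquad\kappa=\frac{\varepsilon}{1000\,b^{12}} .$$
Finally, substitute $\bar r^2\le16\cdot4^{-T}r_1^2+144b^{12}\eta^2$ into (1). This gives $\|A-\widehat B\|^2\le(1+\varepsilon)\eta^2+4^{-T}r_1^2$. ∎

With an exact oracle and $\mathrm{OPT}>0$, any $T\ge\log_2\big(r_1/(\sqrt\varepsilon\,\mathrm{OPT})\big)$ gives a purely multiplicative guarantee. The ratio $r_1/\mathrm{OPT}$ then enters the query count only through an additive $(\log\log)^2$ term.

**Corollary 1.** *For constant $\delta$, the guarantee of Theorem 1 holds with $O(\omega/\varepsilon+\log^2T)$ non-adaptive queries in each case below. In the first three cases, the whole algorithm runs in polynomial time with $\alpha=0$.*

| Family | Order of $\omega$ | Projection |
|---|---|---|
| A linear space of dimension $d$ | $\sqrt d$ | least squares |
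| $s$-sparse matrices in a given orthonormal basis of $\mathbb R^{n\times n}$ | $\sqrt{s\log(en^2/s)}$ | thresholding |
| Sums of $k$ Kronecker products of two $\sqrt n\times\sqrt n$ matrices | $\sqrt{kn}$ | one SVD |
| A finite family with $\lvert\mathcal F\rvert\ge2$ | $\sqrt{\log\lvert\mathcal F\rvert}$ | oracle |
| The image of the unit ball of $\mathbb R^d$ under a $\Gamma$-Lipschitz generator, with $\alpha>0$ | $\sqrt{d\log(2+\Gamma n/\alpha)}$ | oracle |

*Proof.* A set of $M$ points in the unit ball has width at most $\sqrt{2\log M}$. By (G1), the unit ball of a union of $M$ subspaces of dimension $d$ has width $O(\sqrt d+\sqrt{\log M})$. This covers the first, second and fourth rows.

For the third row, a fixed permutation of the entries maps the family onto the $n\times n$ matrices of rank at most $k$ [23]. Differences have rank at most $2k$, so we may take $\omega=\sqrt{2k}\cdot2\sqrt n$.

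For the last row, take an $(\alpha/n)$-net of $\mathcal F$ of size $M\le(1+2\Gamma n/\alpha)^d$. At radius $r>\alpha$, the width is at most $2r\sqrt{2\log M}+\alpha$. ∎

### C. Contribution II: Lower bounds on queries and projections

Both bounds use a standard fact about Gaussian conditioning; see, for example, [24]. Let $A$ be Gaussian, and let $U,V$ be orthonormal bases for the vectors adaptively sent to $A$ and $A^\top$. Given the answers, $(I-VV^\top)A(I-UU^\top)$ is a standard Gaussian on the subspace $\{X:XU=0,\ V^\top X=0\}$, and the rest of $A$ is known.

The first bound adds the dependence on $\varepsilon$ to the $\Omega(\sqrt{\log|\mathcal F|})$ bound of [1].

**Theorem 2.** *For every sufficiently large integer $L$ and every $\varepsilon\le1/20$, there is a family of $2^L$ matrices with the following property. Suppose a possibly adaptive algorithm returns, for every $A$ and with probability at least $2/3$, a member $\widehat B$ with*
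$$\|A-\widehat B\|^2\le(1+\varepsilon)\mathrm{OPT}^2+\varepsilon\|A\|^2 .$$
*Then it makes at least $\sqrt L/(2000\varepsilon)$ queries.*

*Proof.* Let $n$ be a power of two in $(\sqrt L/(20\varepsilon),\sqrt L/(10\varepsilon)]$, so that $n^2\ge L$. Kronecker products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
divided by $\sqrt n$, give orthonormal matrices $M_1,\dots,M_L$ of operator norm $n^{-1/2}$. Let $\mathcal F$ consist of the matrices $B_x=(n/\sqrt L)\sum_ix_iM_i$ for $x\in\{\pm1\}^L$.

Draw $A$ Gaussian and put $g_i=\langle A,M_i\rangle$. Then $\mathrm{OPT}^2\le\|A\|^2+n^2$, and
$$\|A-B_x\|^2-\mathrm{OPT}^2=\frac{2n}{\sqrt L}\big(\|g\|_1-\langle x,g\rangle\big).$$

Fix the coins of an algorithm that makes $q\le n/100$ queries and returns $B_x$. Given the answers, $g$ has covariance at most $I$. Each $g_i$ has conditional variance at least $1-\|M_iU\|^2-\|V^\top M_i\|^2\ge1-q/n$. So the conditional mean of $g$ has expected squared norm at most $Lq/n$, and for $L\ge100$,
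$$\mathbb E\langle x,g\rangle^2\le L^2q/n+L\le L^2/50 .$$
Thus $\langle x,g\rangle\le L/2$ with probability at least $0.92$.

For large $L$, with probability at least $0.9$ we also have $\|g\|_1\ge3L/4$ and $\|A\|^2\le3n^2/2$. On these events the excess error is at least $n\sqrt L/2\ge5\varepsilon n^2$, while the permitted excess is at most $4\varepsilon n^2$. ∎

**Theorem 3.** *Let $n$ be sufficiently large and $1\le\Theta\le e^{n/10}$. Consider a randomized algorithm that makes at most $n/2$ adaptive queries and accesses the family only through $\Theta$ calls to an exact projection oracle. There are a family of size $n\Theta+1$ and a matrix $A\in\mathcal F$ with $\|A\|\le2n$ on which, with probability at least $1/2$, the algorithm's output has error at least $n^{-2\Theta}$.*

*Proof.* Put $\beta=n^{-2}$, and let $A$ and the matrices $Z_{t,i}$ be independent and Gaussian. Define
$$\mathcal F_t=\{A+\beta^{t'}Z_{t',i}:1\le t'\le t,\ 1\le i\le n\},\qquad\mathcal F=\mathcal F_\Theta\cup\{A\}.$$
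Break ties by index. Consider a modified run in which call $t$, at the point $Y_t$, is answered by projecting onto $\mathcal F_t$. Denote the output by $Y_{\Theta+1}$.

Condition on the coins, on $\mathcal F_{t-1}$, and on the answers to the queries made before $Y_t$ is chosen. These determine $Y_t$. The matrix $A$ is then Gaussian and isotropic on an affine subspace of dimension at least $n^2/2$, with variance
$$\Big(1+n\sum_{1\le t'<t}\beta^{-2t'}\Big)^{-1}\ge\frac{\beta^{2t-2}}{3n}.$$
Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So by (G5), except with probability $2e^{-n^2/16}$,
$$d_t:=\|Y_t-A\|\ge\beta^{t-1}\sqrt n/5\ge4\beta^{t-1}.$$

For $t\le\Theta$, the matrices $Z_{t,i}$ are independent of $(Y_t,A)$. Hence some $i$ has $\langle Y_t-A,Z_{t,i}\rangle\ge d_t$, except with probability $0.85^n$. Also, $A$ and all $Z_{t,i}$ have norm at most $2n$, except with probability $(n\Theta+1)e^{-n^2/2}$. For large $n$, all these events hold for all $t$ with probability at least $1/2$.

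On these events, consider the gain $\|Y_t-A\|^2-\|Y_t-B\|^2$ of a point $B$. Some point of $\mathcal F_t$ has gain at least $2\beta^td_t-4n^2\beta^{2t}\ge\beta^td_t$. Every point of $\mathcal F\setminus\mathcal F_t$ has gain at most $4n\beta^{t+1}d_t<\beta^td_t$. So the modified run coincides with the true run, and the error is $d_{\Theta+1}\ge\beta^\Theta$. Averaging yields a fixed pair $(\mathcal F,A)$. ∎

Taking $r_1=2n$, we see that within this range, error $2^{-T}r_1$ requires $(T-\log_2(2n))/(2\log_2n)$ projections. Algorithm 2 uses $2T+1$.

## IV. DISCUSSION

Theorems 1 and 2 show that, in the worst case over families, restricting a learner to a few projections costs only a constant factor in queries, apart from the additive logarithmic terms. At this rate, learning a structured approximation from products reduces to computing one for an explicitly given matrix.

The result has limits. We have not optimized the constants, and those in the cascade are far too large for practice. The query bound is optimal as a function of $\omega$, but particular families need much less: rank-$k$ matrices have width of order $\sqrt{kn}$ and can be learned to a constant factor from $O(k)$ queries. It would be interesting to know whether a projection oracle suffices to match the query complexity of each individual family.

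Two further questions remain. One is to close the $\log n$ gap in the number of projections. The other is to weaken the oracle, for example to a learned denoiser that is accurate only under Gaussian noise. The reuse argument in Lemma 5 needs only that the oracle is a fixed map, but the error of the cascade is not Gaussian.
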